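# Pure Differential Privacy via Shuffling: The Message Complexity of Summation at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to sum $n$ bounded real numbers with differential privacy in the shuffled model. Cheu, Smith, Ullman, Zeber and Zhilyaev obtained $(\varepsilon,\delta)$-privacy and error $O(\frac1\varepsilon\log\frac n\delta)$ with $\Theta(\varepsilon\sqrt n)$ messages per user. Later work obtained pure privacy ($\delta=0$) and error $O(1/\varepsilon)$ with $O(\frac1\varepsilon\log^3 n)$ messages in expectation.

We give a purely private protocol whose mean squared error is within a factor $1+o(1)$ of that of the Laplace mechanism. For every $\varepsilon\in[1/n,1]$, each user always sends $O(m^*)$ messages of $O(\log\log n)$ bits, where
$$m^*(n,\varepsilon)=\frac{\log n}{\log\left(2+\frac{\log n}{\log(2/\varepsilon)}\right)}\le\log n .$$
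We prove a matching lower bound for every $\varepsilon\ge n^{-1+\Omega(1)}$. For $\varepsilon\ge n^{-1/2+\Omega(1)}$ we also match the expected numbers of messages and of bits. The lower bounds cover arbitrary analyzers when the message space has at most a certain polynomial size, and arbitrary message spaces when the analyzer adds the messages in a group of at most a certain subexponential size.

## 1 Introduction

The shuffled model lets a data collector compute accurate statistics without being trusted with anyone's data. Users randomize their inputs, and an anonymous channel hides who sent each message. For sums, the model is as accurate as a trusted curator. Every message has to be anonymized, so the number of messages is a basic measure of cost.

This cost is small under approximate differential privacy, where the guarantee may fail with probability $\delta$. Pure differential privacy must hold for every transcript, however unlikely. The best known pure protocol with optimal error uses $O(\frac1\varepsilon\log^3n)$ messages per user in expectation, and has no worst-case bound [GKM24]. The factor $1/\varepsilon$ matters because a privacy budget is usually divided among many queries.

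We remove this factor and identify the correct dependence on both $n$ and $\varepsilon$. There are two contributions.

- We give a pure protocol for real sums with the error of the Laplace mechanism. It uses $O(\log n/\log\log n)$ messages when $\varepsilon\ge 2^{-(\log n)^{0.99}}$, and never more than $O(\log n)$. Its main component is a protocol for modular sums whose security holds multiplicatively on every transcript.
- We show that this number of messages is necessary for a broad class of protocols. For constant $\varepsilon$, the bound holds in expectation and even if polynomially large error is allowed. Approximate privacy needs only $1+o(1)$ messages in expectation, so the two notions are separated.

Section 2.3 compares these results with the closest earlier ones.

### 1.1 Background and Related Work

**Sums with Approximate Privacy.** The shuffled model grew out of the architecture of Bittau et al. [B+17] and was formalized in [CSUZZ19, EFMRTT19]. The main theorem of Cheu et al. [CSUZZ19] estimates a real sum with error $O(\frac1\varepsilon\log\frac n\delta)$ using $\Theta(\varepsilon\sqrt n)$ one-bit messages. Balle et al. [BBGN20] and Ghazi et al. [GMPV20] reached error $O(1/\varepsilon)$ with $O(1+\log(1/\delta)/\log n)$ messages. Both use the *split-and-mix* protocol of Ishai et al. [IKOS06], in which users send additive shares of their inputs. For fixed $\varepsilon$ and inverse-polynomial $\delta$, $1+o(1)$ messages suffice in expectation [GKMPS21].

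**Sums with Pure Privacy.** With one message per user, pure protocols are no more accurate than local ones [BC20]. Ghazi et al. [GGKMPV20] gave the first accurate multi-message protocol, with error $\tilde O(\varepsilon^{-3/2})$ and $O_\varepsilon(\log^3n)$ messages. They also showed that summing bits requires $\Omega_\varepsilon(\sqrt{\log n})$ bits per user in the worst case. Cheu and Yan [CY21] achieved error $O(1/\varepsilon)$ with polynomially many messages. Ghazi, Kumar and Manurangsi [GKM24] reduced the expected number to $O(\frac1\varepsilon\log n)$ for bits and $O(\frac1\varepsilon\log^3n)$ for reals.

**Ideas We Build On.** Additive shares come from [IKOS06] and zero-sum padding from [GKMP20]. A rare input-independent branch is used to protect extreme transcripts in [GGKMPV20, GKM24]. Passing through a relaxed secure aggregator is the approach of [CY21], and we divide the noise among users as in [GX17, BBGN20]. Our lower bounds start from the generating-function inequality of [GGKMPV20]. We also use small-bias sets, a large-values estimate of Halász–Montgomery type, and Dirichlet's pigeonhole argument, all of which are standard.

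## 2 Overview of Results

**The Shuffled Model.** A protocol $P=(R,S,A)$ has an encoder $R$, run independently by each user, a shuffler $S$, and an analyzer $A$. Privacy is required of the multiset of all messages. Section 3 gives the definitions. The function $m^*$ is the one displayed in the abstract, and $\log$ has base 2.

### 2.1 Algorithmic Results

**Theorem 2.1.** *For every sufficiently large $n$, every $\varepsilon\in[1/n,1]$ and every $f:\mathcal X\to[0,1]$, there is an $(\varepsilon,0)$-differentially private protocol $P$ in the shuffled model such that, for all $X\in\mathcal X^n$,*
$$\mathbb E\Big[\Big(P(X)-\sum_{i=1}^n f(x_i)\Big)^2\Big]\le\frac{2+O(1/\log n)}{\varepsilon^2}.$$
*Each user sends a fixed number $O(m^*(n,\varepsilon))$ of messages, each of $O(\log\log n)$ bits. All hidden constants are absolute.*

The Laplace mechanism [DMNS06] has mean squared error $2/\varepsilon^2$. For $\varepsilon<1/n$, the constant output $n/2$ already does better.

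The theorem rests on the following form of secure summation.

**Theorem 2.2.** *Let $q$ be a sufficiently large prime and $\eta\in[q^{-2},1]$. There are a number $t\le(\log q)^{O(1)}$ and an encoder for inputs in $\mathbb Z_q$, sending $O(m^*(q,\eta))$ messages of $O(\log\log q)$ bits, such that for every $n\ge t$:*

1. *The analyzer recovers the sum modulo $q$ with probability at least $1-3n/q$.*
2. *Changing two inputs while preserving their sum changes the probability of each transcript by a factor of at most $e^\eta$.*

With $\eta=q^{-2}$, this uses $O(\log q)$ messages and makes any two datasets with the same sum indistinguishable up to a factor $e^{n/q^2}$.

**Intuition.** Users draw additive shares from a small alphabet of pseudorandom elements of $\mathbb Z_q$. With tiny probability, a user ignores its input and sends many copies of one letter. If no letter is overrepresented in the transcript, the messages can be regrouped so freely that only their total matters. If some letter is overrepresented, the likeliest explanation is that both users in question ignored their inputs.

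**Computation.** The encoder of Theorem 2.1 runs in expected time $\mathrm{poly}(n)$. Our constants are large, and the result is an asymptotic one.

### 2.2 Negative Results

Call an analyzer *$d$-bit additive* if it uses the messages only through $\sum_y h(y)$, for some map $h$ from the message space $\mathcal Y$ to an abelian group of order at most $2^d$. For example, the analyzer of split-and-mix over $\mathbb Z_q$ is $\lceil\log q\rceil$-bit additive.

**Theorem 2.3.** *Fix $c\in(0,1)$ and let $n$ be sufficiently large. Let $P$ be an $(\varepsilon,0)$-differentially private protocol for summing numbers in $[0,1]$, where $\varepsilon\le1$. Suppose that on every dataset its error is at most $\alpha$ with probability at least $7/8$, where $\alpha\ge1$. Suppose also that either $|\mathcal Y|\le d$ or the analyzer is $d$-bit additive.*

1. *If $d\alpha^2\le n^{1-c}$, then on some input a user sends $\Omega(m^*(n,\varepsilon))$ messages and $\Omega(m^*(n,\varepsilon)\log\log n)$ bits in expectation.*
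2. *If $\alpha=O(1/\varepsilon)$ and $d\le\varepsilon n^{1-c}$, then a user sends $\Omega(m^*(n,\varepsilon))$ messages in the worst case.*

Our protocol has $|\mathcal Y|=(\log n)^{O(1)}$. Within this class it therefore has the optimal number of messages for all $\varepsilon\ge n^{-1+\Omega(1)}$, and the optimal number of bits for all $\varepsilon\ge n^{-1/2+\Omega(1)}$. For instance, the bit complexity rises from $\Theta(\log n)$ at $\varepsilon=1$ to $\Theta(\log n\log\log n)$ at $\varepsilon=n^{-0.1}$.

We do not know whether a very large message space combined with a non-additive analyzer can beat these bounds.

### 2.3 Comparison to [CSUZZ19] and [GKM24]

| Protocol for real sums | Pure | Error | Messages per user |
|---|---|---|---|
| [CSUZZ19] | no | $O(\frac1\varepsilon\log\frac n\delta)$ | $\Theta(\varepsilon\sqrt n)$ |
| [BBGN20, GMPV20] | no | $O(1/\varepsilon)$ | $O(1+\frac{\log(1/\delta)}{\log n})$ |
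| [GGKMPV20] | yes | $\tilde O(\varepsilon^{-3/2})$ | $O_\varepsilon(\log^3n)$ |
| [GKM24] | yes | $O(1/\varepsilon)$ | $O(\frac1\varepsilon\log^3n)$, expected |
| **Theorem 2.1** | yes | $(\sqrt2+o(1))/\varepsilon$ | $O(m^*)$, worst case |

Relative to [CSUZZ19], we remove $\delta$ and the logarithmic factor in the error. We also send fewer bits, unless $\varepsilon$ is below about $n^{-1/2}$.

Relative to [GKM24], the dependence on $1/\varepsilon$ improves exponentially. That paper asks whether $O(\frac1\varepsilon\log n)$ messages suffice for counting in the worst case. Theorem 2.1 gives a stronger bound, although our messages have $O(\log\log n)$ bits and theirs have one. It also asks for a lower bound on the expected number of messages, which Theorem 2.3 provides for real sums.

## 3 Model and Preliminaries

We write $e_q(u)=e^{2\pi iu/q}$. The notation $A=e^{\pm\eta}B$ means $e^{-\eta}B\le A\le e^\eta B$.

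### 3.1 Differential Privacy in the Shuffled Model

The message space $\mathcal Y$ is a set of nonempty binary strings. The encoder $R$ uses private coins to map an input to a finite multiset of messages. The *transcript* is the multiset union of $R(x_1),\dots,R(x_n)$. It carries the same information as a random ordering of the messages.

**Definition 3.1** ([DMNS06, CSUZZ19])**.** A protocol is $(\varepsilon,0)$-differentially private if changing one input changes the probability of every transcript by a factor of at most $e^\varepsilon$.

A protocol for sums is *$(\alpha,\beta)$-accurate* if, on every dataset, its error exceeds $\alpha$ with probability at most $\beta$.

### 3.2 Measures on Multisets

For a multiset $W$, let $|W|$ be its size and $W(a)$ the multiplicity of $a$. A multiset over $[k]$ is *$\kappa$-flat* if $W(a)\le\kappa|W|/k$ for all $a$.

The product of two nonnegative measures on multisets is their convolution,
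$$(AB)(W)=\sum_{Y\subseteq W}A(Y)B(W-Y).$$
For distributions, this is the law of the union of independent samples. Inequalities between measures are pointwise, and multiplying both sides by a measure preserves them.

## 4 A Protocol for Modular Sums

This section proves Theorem 2.2.

### 4.1 The Protocol

Besides $q$ and $\eta$, the protocol has integer parameters $K\ge2^{12}$ and $b\ge1$. Define
$$k=\lceil16K^6\ln(8q)\rceil,\qquad t=k^2b,\qquad\tau=2^{-10}K^{-2},\qquad\rho=2K^3e^{-\tau b/2}+q(2/K)^{b/2}.$$
We assume that
$$t\le q,\qquad K^b\ge q^{60},\qquad\rho\le\frac{\eta}{100t^2b}.\tag{1}$$
Section 4.3 chooses $K$ and $b$ to meet these conditions.

Messages are *letters* in $[k]$. As part of the protocol, fix labels $h:[k]\to\mathbb Z_q$ such that
$$\Big|\frac1k\sum_ae_q(\xi h(a))\Big|\le\frac1{2K^3}\quad\text{for all }\xi\in\mathbb Z_q\setminus\{0\}.\tag{2}$$
By Hoeffding's inequality, random labels violate (2) with probability at most $4qe^{-k/(16K^6)}\le1/2$. We write $h(W)$ for the sum of the labels in $W$.

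A *block* is a multiset of $b$ letters. We use four distributions on blocks:

- $U$ consists of $b$ independent uniform letters.
- $E_v$ is $U$ conditioned on label sum $v$. It can be sampled by rejection.
- $\bar E$ is $E_v$ for a uniformly random $v\in\mathbb Z_q$.
- $C$ consists of $b$ copies of one uniform letter.

Let $\mu(v)$ be the probability that a block from $U$ has label sum $v$. Fourier inversion and (2) give $|q\mu(v)-1|\le q(2K^3)^{-b}\le\rho$. Hence
$$E_v\le2qU,\qquad E_v\le q\bar E,\qquad\bar E\ge U/2.\tag{3}$$

> **Algorithm 1: Modular sums.** Let $\gamma=1/q$ and $\beta=q^{-10}$.
>
> *Encoder, on input $v\in\mathbb Z_q$:*
> 1. With probability $1-\gamma$, draw one block from $E_0$ and one from $E_v$. Otherwise draw one from $C$ and one from $\bar E$.
> 2. Independently, draw a padding block: from $C$ with probability $\beta$, from $\bar E$ with probability $\gamma$, and from $E_0$ otherwise.
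> 3. Send the $3b$ letters as separate messages.
>
> *Analyzer, on transcript $V$:* output $h(V)$.

Step 1 has law $D_v=L_v+M$ and Step 2 has law $H=H_0+\beta C$, where
$$L_v=(1-\gamma)E_0E_v,\qquad M=\gamma C\bar E,\qquad H_0=(1-\gamma-\beta)E_0+\gamma\bar E.$$
The transcript has law $\Pi(v_1,\dots,v_n)=D_{v_1}\cdots D_{v_n}H^n$.

We can write $H_0=\sum_v\nu(v)E_v$, where $\nu$ has total mass $1-\beta$ and $\nu(v)\ge\gamma/q$ for all $v$. From (3),
$$H_0\le2qU,\qquad U\le2qH,\qquad L_v\le2q^2U\bar E.\tag{4}$$

### 4.2 Privacy Analysis

**Theorem 4.1.** *If (1) holds and $u+v=u'+v'$, then $D_uD_vH^t\le e^\eta D_{u'}D_{v'}H^t$.*

Multiplying by the remaining factors of $\Pi$ gives part 2 of Theorem 2.2.

The proof has three steps. We first show that the probability of a flat multiset depends essentially only on the total of the block sums. We then show that the other multisets are explained by the distribution $C$. Finally we combine the two cases.

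**Claim 4.2.** *Let $t/2\le s\le2t$ and let $b_1,\dots,b_s\in[b/2,b]$ be integers. Order a $K$-flat multiset $W$ of size $\sum b_i$ uniformly at random, and cut it into pieces $Y_1,\dots,Y_s$ of sizes $b_1,\dots,b_s$. Whenever $\sum v_i=h(W)$,*
$$\big|q^{s-1}\Pr[\forall i:\ h(Y_i)=v_i]-1\big|\le8t\rho.$$

The proof is in Appendix A. We need a version that tolerates some frequent letters. Given $\Gamma\subseteq[k]$, call a block *crowded* if more than $b/2$ of its letters lie in $\Gamma$. For a measure $A$ on blocks, let $A^\circ$ be its restriction to blocks that are not crowded.

**Claim 4.3.** *Let $t/2\le s\le2t$. Suppose $|X|=sb$ and $X(a)\le Ksb/(2k)$ for all $a\notin\Gamma$. Then for all $v_1,\dots,v_s$,*
$$(E^\circ_{v_1}\cdots E^\circ_{v_s})(X)=e^{\pm\eta/4}\,q\,\mathbf 1\Big[\sum v_i=h(X)\Big]\,(U^\circ)^s(X).$$

*Proof.* Both sides vanish unless $(U^\circ)^s(X)>0$ and $\sum v_i=h(X)$, so assume both. The left side divided by $(U^\circ)^s(X)$ equals
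$$\Pr[\forall i:\ h(Y_i)=v_i]\Big/\prod_i\mu(v_i),$$
where $Y_1,\dots,Y_s$ are the blocks of a random ordering of $X$, conditioned on none being crowded.

Condition further on the positions and values of the letters in $\Gamma$. The other letters are uniformly ordered, and each block receives between $b/2$ and $b$ of them. There are at least $sb/2$ of them, so they form a $K$-flat multiset. By Claim 4.2, the displayed ratio is $q(1\pm8t\rho)(1\pm\rho)^{-s}=qe^{\pm20t\rho}$. Finally, $20t\rho\le\eta/4$ by (1). ∎

The next claim handles padding blocks drawn from $C$, and multisets that are not flat.

**Claim 4.4.**

1. $U(H^t-H_0^t)\le q^{-7}CH^t$.
2. *If $|W|=(t+1)b$ and $W$ is not $(K/4)$-flat, then $(UH_0^t)(W)\le q^{-7}(CH^t)(W)$.*

*Proof.* By (4),
$$\beta UCH^{t-1}\le2q^{-9}CH^t.\tag{5}$$
Telescoping gives $H^t-H_0^t\le t\beta CH^{t-1}$. Part 1 follows from (5) and $t\le q$.

For part 2, let $\Gamma=\{a:W(a)>K|W|/(4k)\}$. Then $1\le|\Gamma|\le4k/K$. Fix $a^*\in\Gamma$. Put $F=H_0-H_0^\circ$ and $j_0=kb$. Splitting according to the number of crowded blocks,
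$$H_0^t\le\sum_{j<j_0}\binom tjF^j(H_0^\circ)^{t-j}+(tF)^{j_0}H_0^{t-j_0}.\tag{6}$$

*Many crowded blocks.* By (4) and (1), the total mass of $tF$ is at most
$$2qt\cdot2^b(4/K)^{b/2}\le2q^2K^{-b/4}\le2q^{-13}\le\beta/k^2.$$

Take any multiset $X$ of size $j_0b$, and remove blocks of $b$ equal letters for as long as possible. At most $k(b-1)$ letters remain. So at least one block was removed, and the rest can be split into fewer than $k$ blocks. A removed block has weight at least $\beta/k$ under both $\beta C$ and $H$. Any block has weight at least $\beta k^{-b}$ under $H$, by (4). Therefore
$$(\beta CH^{j_0-1})(X)\ge\beta^{j_0}k^{-j_0}k^{-kb}=(\beta/k^2)^{j_0}\ge(tF)^{j_0}(X).$$
By (5), $U$ times the last term of (6) is at most $2q^{-9}CH^t$.

*Few crowded blocks.* Fix $j<j_0$, let $s=t-j$, and let $W'\subseteq W$ have size $(s+1)b$. We show that
$$(U(H_0^\circ)^s)(W')\le4q^{-27}(C(H_0^\circ)^s)(W').\tag{7}$$

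Since $s\ge(t+1)/2$, Claim 4.3 applies to every $X\subseteq W$ of size $sb$. The $s$-fold convolution $\nu^{*s}$ takes values between $(\gamma/q)(1-t\beta)$ and $1$. It follows that
$$\frac1{2q}(U^\circ)^s(X)\le(H_0^\circ)^s(X)\le2q\,(U^\circ)^s(X).\tag{8}$$

Let $Y^*$ consist of $b$ copies of $a^*$. As $(j+1)b\le kb^2\le|W|/k$, we have $W'(a^*)-b\ge K|W|/(8k)$. So a random ordering of $W'$ begins with $Y^*$ with probability at least $(K/8k)^b$. This probability equals $k^{-b}U^s(W'-Y^*)/U^{s+1}(W')$, and thus
$$U^{s+1}(W')\le(8/K)^b\,U^s(W'-Y^*).$$

The ratio $(U^\circ)^s(X)/U^s(X)$ is the probability that a random ordering of $X$ has no crowded block. It depends only on the number of letters of $X$ in $\Gamma$, and is nonincreasing in that number. Among the multisets $X=W'-Y$ with $Y$ a block, it is therefore largest at $Y=Y^*$. Hence
$$(U(U^\circ)^s)(W')\le(8/K)^b\,(U^\circ)^s(W'-Y^*).$$

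Applying (8) on both sides and using $C(Y^*)=1/k$ gives (7), because $4q^2k(8/K)^b\le4q^3K^{-b/2}\le4q^{-27}$.

Now apply (7) to $W'=W-Y$, multiply by $\binom tjF^j(Y)$, and sum over $Y$ and $j<j_0$. The sum in (6) then contributes at most $4q^{-27}(CH^t)(W)$ to $(UH_0^t)(W)$. Since $4q^{-27}+2q^{-9}\le q^{-7}$, part 2 follows. ∎

*Proof of Theorem 4.1.* Let $Z=D_uD_vH^t$ and $N=L_uL_v+ML_v+L_uM$. Define $Z'$ and $N'$ in the same way from $u',v'$. Then
$$Z=M^2H^t+NH_0^t+N(H^t-H_0^t),\qquad N\le L_uD_v+D_uL_v.\tag{9}$$
By (4), Claim 4.4(1), and $C\bar E=qM\le qD_u$,
$$L_uD_v(H^t-H_0^t)\le2q^2\cdot q^{-7}\,\bar ED_vCH^t\le q^{-3}Z.\tag{10}$$
The same holds with $u$ and $v$ exchanged. So the last term of $Z$ in (9) is at most $2q^{-3}Z$.

To bound the middle term, fix $V$ of size $(t+4)b$.

*Suppose $V$ is not $(K/3)$-flat.* Removing any $3b$ letters leaves a multiset that is not $(K/4)$-flat, since $Kt/(12k)\ge3$. We may therefore repeat (10) at the point $V$, using Claim 4.4(2). This gives $(NH_0^t)(V)\le2q^{-3}Z(V)$.

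*Suppose $V$ is $(K/3)$-flat.* Claim 4.3 with $\Gamma=\emptyset$ applies to $V$, and to $V$ with any one block removed. Expanding $H_0$ and $\bar E$ as mixtures of the measures $E_w$ gives
$$(L_uL_vH_0^t)(V)=e^{\pm\eta/4}(1-\gamma)^2\,q\,\nu^{*t}(h(V)-u-v)\,U^{t+4}(V),$$
$$(ML_vH_0^t)(V)=e^{\pm\eta/4}\gamma(1-\gamma)(1-\beta)^t\,(CU^{t+3})(V).$$
The second formula also holds with $u$ in place of $v$. The right sides depend on the inputs only through $u+v$. Hence $(NH_0^t)(V)\le e^{\eta/2}(N'H_0^t)(V)$.

The term $M^2H^t$ is common to $Z$ and $Z'$. So in both cases $(1-4q^{-3})Z(V)\le e^{\eta/2}Z'(V)$. Since $\eta\ge q^{-2}$ and $q\ge16$, we have $(1-4q^{-3})^{-1}\le e^{\eta/2}$. ∎

### 4.3 Setting the Parameters

Let $\lambda=\log((\log q)/\eta)$, so that $\log\log q\le\lambda\le3\log q$. For a large absolute constant $C_0$, set
$$K=\max\big\{2^{12},\ \lfloor((\log q)/\lambda)^{1/3}\rfloor\big\},\qquad b=\lceil C_0\log q/\log K\rceil.$$

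For large $q$, both $k$ and $t$ are at most $(\log q)^{O(1)}$, with an exponent independent of $C_0$. The first two conditions of (1) then hold if $C_0\ge60$.

For either value of $K$ we have $K^2\lambda\log K=O(\log q)$, and so $\tau b=\Omega(C_0\lambda)$. Consequently
$$\rho\le2K^3(\eta/\log q)^{\Omega(C_0)}+q^{1-\Omega(C_0)}.$$
This gives the third condition when $C_0$ is large enough.

Finally, $\log K=\Theta\big(\log(2+\frac{\log q}{\log(2/\eta)})\big)$. If $\log(2/\eta)\ge\log\log q$, this holds because $\lambda=\Theta(\log(2/\eta))$. Otherwise both sides are $\Theta(\log\log q)$. So each user sends $3b=O(m^*(q,\eta))$ messages of $\lceil\log k\rceil=O(\log\log q)$ bits.

### 4.4 Accuracy Analysis

A user's labels add up to its input unless it takes a rare branch. That happens with probability at most $2\gamma+\beta\le3/q$. A union bound over the users completes the proof of Theorem 2.2.

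## 5 A Protocol for Sums of Real Numbers

We now prove Theorem 2.1. Each user applies $f$ locally, so we may assume $x_i\in[0,1]$.

### 5.1 The Protocol

Choose a prime $q\in[n^4,2n^4]$ and set
$$\eta=\frac{\varepsilon}{\log^2n},\qquad\varepsilon_0=\varepsilon-2\eta\log(4q^2),\qquad p=e^{-\varepsilon_0/n}.$$
Then $\varepsilon_0=\varepsilon(1-O(1/\log n))$. For large $n$ we have $\eta\ge q^{-2}$ and $n\ge t$. The case distinction at the end of Section 4.3 also shows that $m^*(q,\eta)=O(m^*(n,\varepsilon))$.

Let $\mathcal N$ be the negative binomial distribution with generating function $\big(\frac{1-p}{1-pw}\big)^{1/n}$. A sum of $n$ independent samples from $\mathcal N$ equals $j\ge0$ with probability $(1-p)p^j$.

> **Algorithm 2: Real sums.**
>
> *Encoder, on input $x_i$:*
> 1. Round $nx_i$ randomly to a neighboring integer $u_i\in\{0,\dots,n\}$ with mean $nx_i$.
> 2. Draw independent $z_i^+,z_i^-\sim\mathcal N$.
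> 3. Run the encoder of Algorithm 1 on $u_i+z_i^+-z_i^-\bmod q$.
>
> *Analyzer:* take the representative of $h(V)$ in $(-q/2,q/2)$, divide it by $n$, and clip the result to $[0,n]$.

Write $Z^\pm=\sum_iz_i^\pm$ and $Z=Z^+-Z^-$. Then $\Pr[Z=j]$ is proportional to $p^{|j|}$.

### 5.2 Privacy Analysis

Theorem 2.2 lets us transfer each nonzero noise share to one user, at a cost of $\eta$ per share. We need the number of such shares to be small for every value of the total. Let $T^\pm$ be the number of $i$ with $z_i^\pm\ne0$, and let $T=T^++T^-$.

**Claim 5.1.** *For every $r\in\mathbb Z_q$, $\ \mathbb E[2^T\mid Z\equiv r]\le4q^2$.*

*Proof.* Let $g(w)=(1-pw)^{-1/n}$. Then $\mathbb E[2^{T^+}w^{Z^+}]=(1-p)(2g-1)^n$. The series $(g-1)^2$ has nonnegative coefficients, so $2g-1\le g^2$ coefficientwise. The coefficient of $w^j$ in $g^{2n}$ is $(j+1)p^j$. Therefore $\mathbb E[2^{T^+}\mid Z^+=j]\le j+1$.

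For a residue $a\in\{0,\dots,q-1\}$, since $p^q\le1/2$,
$$\mathbb E[Z^++1\mid Z^+\equiv a]=a+1+\frac{qp^q}{1-p^q}\le2q.$$
The same bounds hold for the independent pair $(T^-,Z^-)$. Condition on both residues, multiply, and average over the pairs of residues with difference $r$. ∎

Put $\kappa=e^{\eta\log(4q^2)}$. As $\eta\le\ln2$, Jensen's inequality gives
$$\mathbb E[e^{\eta T}\mid Z\equiv r]\le\kappa,\qquad\mathbb E[e^{-\eta T}\mid Z\equiv r]\ge1/\kappa.\tag{11}$$

By coupling the roundings, it suffices to compare fixed vectors $u,u'\in\{0,\dots,n\}^n$ that differ only in the first coordinate. For $s\in\mathbb Z_q$ define
$$Q_s=\Pi\Big(s-\sum_{i\ge2}u_i,\ u_2,\dots,u_n\Big).$$
This distribution is the same for $u$ and $u'$.

Given the noise, moving every share to user 1 takes at most $T$ applications of Theorem 2.2(2). So the conditional law of the transcript on $u$ is $e^{\pm\eta T}Q_{\sum u_i+Z}$, and likewise on $u'$. By (11), for every $V$,
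$$\Pr_u[V]\le\kappa\sum_s\Pr\Big[\sum u_i+Z\equiv s\Big]Q_s(V),$$
$$\Pr_{u'}[V]\ge\frac1\kappa\sum_s\Pr\Big[\sum u_i'+Z\equiv s\Big]Q_s(V).$$
The two totals differ by at most $n$, so corresponding weights differ by a factor of at most $p^{-n}=e^{\varepsilon_0}$. Hence $\Pr_u[V]\le\kappa^2e^{\varepsilon_0}\Pr_{u'}[V]=e^\varepsilon\Pr_{u'}[V]$.

### 5.3 Accuracy Analysis

Suppose no user takes a rare branch and $|Z|<n^4/4$. Then the estimate before clipping is $(\sum u_i+Z)/n$. This event fails with probability at most $3n/q+2p^{n^4/4}=O(n^{-3})$, and the squared error never exceeds $n^2$.

Clipping cannot increase the error, and $\mathrm{Var}(Z)=2p/(1-p)^2\le2n^2/\varepsilon_0^2$. The mean squared error is therefore at most
$$\frac2{\varepsilon_0^2}+\frac1{4n}+O\Big(\frac1n\Big)=\frac{2+O(1/\log n)}{\varepsilon^2}.$$
This proves Theorem 2.1.

## 6 Lower Bounds for the Shuffled Model

This section proves Theorem 2.3. We may assume that on every input a user sends at most $\log^2n$ messages in expectation, since otherwise all the conclusions hold.

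Suppose $|\mathcal Y|\le d$. By Markov's inequality, the transcript has fewer than $\lceil8n\log^2n\rceil$ messages with probability at least $7/8$. In that event it is determined by its histogram modulo this number. So the same encoder has an $(\alpha,1/4)$-accurate analyzer that is $O(d\log n)$-bit additive.

After halving $c$, we may thus assume that $P$ is $(\alpha,1/4)$-accurate and has a $d$-bit additive analyzer, for an integer $d\ge1$. Let $h:\mathcal Y\to\mathbb G$ be its map, extended additively to multisets. For a character $\chi$ of $\mathbb G$, let $\chi_x$ denote the random variable $\chi(h(R(x)))$, and let $\varphi_x(\chi)=\mathbb E\chi_x$.

We will show that accuracy forces some $\chi_x$ to be nearly deterministic, with a value that depends on $x$. Privacy permits this only if there are many messages.

### 6.1 Consequences of Privacy and Accuracy

For $z\in[0,1]^{\mathcal Y}$, let $g_x(z)=\mathbb E\prod_{y\in R(x)}z_y$.

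**Lemma 6.1** ([GGKMPV20])**.** *For all $x,x'$ and $z\in[0,1]^{\mathcal Y}$, $\ g_x(z)\le e^\varepsilon g_{x'}(z)$.*

*Proof.* Take the expectation of $\prod_{y\in V}z_y$ on the datasets $(x,x,\dots,x)$ and $(x',x,\dots,x)$. Privacy gives $g_x^n\le e^\varepsilon g_{x'}g_x^{n-1}$. ∎

For an integer $G\ge2$, define
$$\mathcal G=\{0,\tfrac1G,\dots,\tfrac{G-1}G\},\qquad J=\lceil3\alpha G\rceil\le4\alpha G,\qquad\sigma^2=16Gd/n.$$

**Lemma 6.2.** *Suppose $16\alpha Gd\le n$. For any distinct $x,x'\in\mathcal G$ there are a character $\chi$ and unit complex numbers $(c_u)_{u\in\mathcal G}$ such that*
$$|\varphi_x(\chi)^J-\varphi_{x'}(\chi)^J|\ge1\qquad\text{and}\qquad\|\chi_u-c_u\|_2\le\sigma\ \text{ for all }u\in\mathcal G.$$

*Proof.* Let $D=d+1$ and $r=\lfloor n/(2G)\rfloor\ge n/(4G)$. Note that $DJ\le n/2$. For $0\le j\le D$, form a dataset with $r$ users at each point of $\mathcal G$, another $(D-j)J$ users at $x$, another $jJ$ users at $x'$, and the remaining $r'$ users at $0$. Let $P_j$ be the law of $h(V)$ on this dataset.

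Consecutive datasets have sums at least $3\alpha$ apart. So the analyzer yields a guess $\hat\jmath$ that equals $j$ with probability at least $3/4$. Test the signed measure
$$P^\pm=2^{-D}\sum_j(-1)^j\binom DjP_j$$
against the function $\mathbb E[(-1)^{\hat\jmath}\mid h(V)]$. This shows that $\|P^\pm\|_1\ge1/2$.

Some value of $P^\pm$, and hence some Fourier coefficient, has modulus at least $2^{-D}$. That is, for some $\chi$,
$$|\varphi_0|^{r'}\cdot\prod_{u\in\mathcal G}|\varphi_u|^r\cdot\Big|\frac{\varphi_x^J-\varphi_{x'}^J}2\Big|^D\ge2^{-D}.$$
Every factor is at most 1, so every factor is at least $2^{-D}$. This gives the first conclusion, and also $|\varphi_u|\ge1-D/r$. If $c_u$ is the phase of $\varphi_u$, then $\|\chi_u-c_u\|_2^2=2-2|\varphi_u|\le2D/r\le\sigma^2$. ∎

### 6.2 The Expected Number of Messages

Call a message *short* if it has at most $\frac12\log\log n$ bits, and *long* otherwise. There are $k_0\le2\sqrt{\log n}$ short messages. Let $m$ be the expected number of long messages in $R(0)$. Both assertions of Theorem 2.3(1) follow once we show $m=\Omega(m^*)$.

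Set $\ell=\log(2/\varepsilon)$ and $M=\lceil\log^2n\rceil$, and define
$$\bar m=m+1+k_0(1+\log M),\qquad B=\big\lceil700^2(1+\bar m/\ell)^2\big\rceil,$$
$$w=\frac{2\pi}B,\qquad G=\big\lceil16(eB)^{\bar m}\big\rceil.$$
Then $\log G\le2\bar m\log B\le2\bar m\sqrt B$, and so
$$w\log G\le13\bar m/\sqrt B<\ell/52.\tag{12}$$

Give a message $y$ weight $\lambda_y=1$ if it is long and $\lambda_y=1/M$ if it is short. Let $\Lambda(Y)=\sum_{y\in Y}\lambda_y$. Given a character $\chi$, write $\chi(h(y))=e^{i\theta_y}$ with $\theta_y\in(-\pi,\pi]$. Call a multiset $Y$ *aligned* if $|\theta_y|\le w\lambda_y$ for all $y\in Y$. Define
$$p_u=\mathbb E_{Y\sim R(u)}\big[\mathbf 1[Y\text{ aligned}]\,e^{-\Lambda(Y)}\big].$$

**Claim 6.3.** *If $256\,d\alpha^2G^{11}\le n$, there are a character $\chi$, an input $x$, and unit complex numbers $c_0,c_x$ such that*
$$|c_x-c_0|>1,\qquad\|\chi_u-c_u\|_2\le1/G\ \text{ for }u\in\{0,x\},\qquad p_0\ge8/G.\tag{13}$$

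*Proof.* The hypothesis implies $G^4J\sigma\le1$ and allows us to apply Lemma 6.2. For each unordered pair $e=\{x,x'\}\subseteq\mathcal G$, raise the character and the phases from that lemma to the power $J$. Call the results $\psi^e$ and $a^e_u$. Then
$$\|\psi^e_u-a_u^e\|_2\le J\sigma\ \text{ for all }u\in\mathcal G,\qquad|a^e_x-a^e_{x'}|\ge1-2J\sigma\ge1/2.$$

Draw independent uniform exponents $n_e\in\{0,\dots,G-1\}$. Set $\Psi=\prod_e(\psi^e)^{n_e}$ and $A_u=\prod_e(a_u^e)^{n_e}$. Let $(\Psi',A')$ be an independent copy, and put $\chi=\Psi\overline{\Psi'}$ and $c_u=A_u\overline{A'_u}$. For every outcome, the triangle inequality gives $\|\chi_u-c_u\|_2\le G^3J\sigma\le1/G$.

*The phases are rarely all close.* For $x\ne x'$, the expectation $\mathbb EA_x\overline{A_{x'}}$ is a product over pairs. The factor for $\{x,x'\}$ is a geometric average of modulus at most $4/G$. Hence $0\le\mathbb Ec_x\overline{c_{x'}}\le16/G^2\le1/G$, and
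$$\mathbb E\Big|\frac1G\sum_{u\in\mathcal G}c_u\Big|^2\le\frac2G.$$
If $|c_u-c_0|\le1$ for all $u$, this average has modulus at least $1/2$. By Markov's inequality, that happens with probability at most $8/G$.

*Alignment is not too rare.* Fix a multiset $Y$. For each distinct $y\in Y$, divide the circle into $B/\lambda_y$ equal arcs. If $\Psi(h(y))$ and $\Psi'(h(y))$ lie in the same arc for each such $y$, then $Y$ is aligned.

Two independent copies of a random variable with $N$ possible values agree with probability at least $1/N$. So if $Y$ has $j$ long messages, it is aligned with probability at least $B^{-j}(BM)^{-k_0}$. Since $\mathbb E\Lambda(R(0))\le m+1$, Jensen's inequality gives
$$\mathbb E_\chi\,p_0\ge(BM)^{-k_0}B^{-m}e^{-m-1}\ge(eB)^{-\bar m}\ge16/G.$$

As $p_0\le1$, the outcomes whose phases are all close contribute at most $8/G$ to this expectation. Some other outcome therefore has $p_0\ge8/G$. ∎

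**Claim 6.4.** *No character satisfies (13).*

*Proof.* Suppose one does. Let $\Theta(Y)=\sum_{y\in Y}\theta_y$. For $u\in\{0,x\}$ define
$$F_u(s)=\mathbb E_{Y\sim R(u)}\big[\mathbf 1[Y\text{ aligned}]\,e^{-\Lambda(Y)+s\Theta(Y)}\big].$$
Aligned multisets satisfy $|\Theta|\le w\Lambda$, so $F_u$ is holomorphic for $|\mathrm{Re}\,s|<1/w$.

For real $s\in[-1,1]$, we have $F_u(s)=g_u(z)$ with $z_y=\mathbf 1[|\theta_y|\le w\lambda_y]\,e^{-\lambda_y+s\theta_y}\in[0,1]$. By Lemma 6.1, $F_x(s)=e^{\pm\varepsilon}F_0(s)$ on this interval. In particular $p_x=e^{\pm1}p_0$, so $p_x\ge1/G$.

For $|\mathrm{Re}\,s|\le1$, Jensen's inequality gives
$$|F_u(s)|\le\mathbb E\big[\mathbf 1[Y\text{ aligned}]\,e^{-(1-w)\Lambda(Y)}\big]\le p_u^{1-w}\le p_uG^w.\tag{14}$$
Since $e^{i\Theta(Y)}=\chi(h(Y))$, (13) gives
$$|F_u(i)-p_uc_u|\le1/G\le p_0/8.\tag{15}$$

We derive two lower bounds on $w\log G$. First, $|e^{i\Theta}-1|\le e^{w\Lambda}-1$ on aligned multisets. So (14) yields $|F_u(i)-p_u|\le p_u(G^w-1)$. With (15),
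$$1<|c_x-1|+|c_0-1|\le2(G^w-1)+\frac{1+e}8.$$
Hence $G^w>5/4$, and $w\log G\ge1/4$.

Second, let $\Phi=(F_x-F_0)/p_0$. The angle between $c_x$ and $c_0$ exceeds $\pi/3$, so $|p_xc_x-p_0c_0|\ge\frac{\sqrt3}2p_0$. By (15), $|\Phi(i)|\ge1/2$.

On the square with corners $\pm1$ and $\pm1+2i$, (14) gives $|\Phi|\le4G^w$. On the bottom side of that square, privacy gives $|\Phi|\le2\varepsilon G^w$. Apply the maximum principle to $\prod_{j=0}^3\Phi(i+i^j\zeta)$ on the region $|\mathrm{Re}\,\zeta|,|\mathrm{Im}\,\zeta|\le1$. At each boundary point, one of the four factors is evaluated on the bottom side. Therefore
$$2^{-4}\le|\Phi(i)|^4\le2^7\varepsilon G^{4w},$$
which means $w\log G\ge(\ell-12)/4$.

Together, the two bounds give $w\log G\ge\frac14\max\{1,\ell-12\}\ge\ell/52$. This contradicts (12). ∎

*Proof of Theorem 2.3(1).* By Claims 6.3 and 6.4, $G^{11}>n/(256d\alpha^2)\ge n^c/256$. Since $\log G=O(\bar m\log(2+\bar m/\ell))$, we obtain
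$$\bar m\log(2+\bar m/\ell)=\Omega(\log n).$$
Either $\bar m\ge\log n$, or the logarithm on the left is at most $\log(2+(\log n)/\ell)$. In both cases $\bar m=\Omega(m^*)$. Finally, $\bar m-m=O(\sqrt{\log n}\log\log n)=o(m^*)$. ∎

### 6.3 Very Small Privacy Parameters

When $\varepsilon\le n^{-1/2}$, error $1/\varepsilon$ is too large for part 1 to apply. A worst-case bound on the number of messages allows a direct argument.

**Claim 6.5.** *If a user never sends more than $m$ messages and $32\alpha d\le n$, then*
$$117^m=\Omega\Big(\frac1{\varepsilon(1+d\alpha^2/n)}\Big).$$

*Proof.* Let $x=1/2$ and $\Delta=\max_\chi|\varphi_x(\chi)-\varphi_0(\chi)|$. We bound $\Delta$ from both sides.

Fix a character $\chi$ and let $\omega_y=\chi(h(y))$. Substitute
$$z_y=\tfrac12+\tfrac s6\big(\mathrm{Re}\,\omega_y-\tfrac12\big)+\tfrac{s'}4\,\mathrm{Im}\,\omega_y$$
into $g_x-g_0$. The result is a polynomial in $(s,s')$ of degree at most $m$. By Lemma 6.1 it is bounded by $2\varepsilon$ on $[-1,1]^2$. Its value at $(6,4i)$ is $\varphi_x(\chi)-\varphi_0(\chi)$. Bernstein's growth inequality (Appendix B), applied to each variable in turn, gives
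$$\Delta\le2\varepsilon\cdot13^m9^m=2\varepsilon\cdot117^m.$$

Now take $\chi$ from Lemma 6.2 with $G=2$, and let $\Delta_1=|\varphi_x(\chi)-\varphi_0(\chi)|\ge1/J$. We have $|c_x-c_0|\le\Delta_1+2\sigma$. So the variables $T_u=\chi_u\overline{c_0}$ satisfy $\|T_u-1\|_2\le\Delta_1+3\sigma$ for $u\in\{0,x\}$.

A unit complex number $T$ and a positive integer $j$ satisfy $|T^j-1-j(T-1)|\le\frac12j^2|T-1|^2$. Take expectations for both inputs and subtract. Since $\chi^j$ is also a character,
$$j\Delta_1\le\Delta+j^2(\Delta_1+3\sigma)^2.$$
Choosing $j=\lceil2\Delta/\Delta_1\rceil\le3\Delta/\Delta_1$ gives $\Delta\le9\Delta^2(1+3\sigma J)^2$. As $\sigma^2J^2=O(d\alpha^2/n)$, we get $\Delta=\Omega(1/(1+d\alpha^2/n))$. ∎

*Proof of Theorem 2.3(2).* If $\varepsilon\ge n^{-c/2}$, then $d\alpha^2=O(n^{1-c/2})$ and part 1 applies with constant $c/3$. Otherwise $\varepsilon(1+d\alpha^2/n)=O(n^{-c/2})$. Also $32\alpha d\le n$ for large $n$. Claim 6.5 then gives $m=\Omega(\log n)$, and $\log n\ge m^*$. ∎

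## Appendix A: Equidistribution of Block Sums

Here we prove Claim 4.2, using the notation of Section 4. The first ingredient says that a flat distribution, twisted by arbitrary phases, has at most one Fourier coefficient close to 1.

**Claim A.1.** *Let $p$ be a distribution on $[k]$ with all $p_a\le K/k$, and let $\omega_a$ be unit complex numbers. Let $g_\omega(\xi)=\sum_ap_a\omega_ae_q(\xi h(a))$, and let $\xi^*$ maximize $|g_\omega|$. For every $r\ge b/2$,*
$$\sum_{\xi\ne\xi^*}(|g_\omega(\xi)|+\tau)^r\le\rho.$$

*Proof.* Let $\lambda\ge1/K$ and $\Xi=\{\xi:|g_\omega(\xi)|\ge\lambda\}$. Choose unit numbers $c_\xi$ with $c_\xi g_\omega(\xi)=|g_\omega(\xi)|$. By Cauchy–Schwarz, the bound on $p_a$, and (2),
$$\lambda^2|\Xi|^2\le\frac Kk\sum_a\Big|\sum_{\xi\in\Xi}c_\xi e_q(\xi h(a))\Big|^2\le K|\Xi|+\frac{|\Xi|^2}{2K^2}.$$
Hence
$$|\Xi|\le2K/\lambda^2.\tag{16}$$

Suppose two distinct frequencies $\xi,\xi'$ both have $|g_\omega|\ge1-2\tau$. In $L^2(p)$, each of the functions $\omega_ae_q(\xi h(a))$ and $\omega_ae_q(\xi'h(a))$ is then within $2\sqrt\tau$ of a unit constant. So $e_q(j(\xi-\xi')h(a))$ is within $4j\sqrt\tau$ of a unit constant. For $0\le j\le8K$, its mean has modulus at least $1-8j^2\tau\ge1/2$.

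These $8K+1$ frequencies are distinct, because $q>8K$ is prime. This contradicts (16) for $\omega\equiv1$ and $\lambda=1/2$.

Thus every $\xi\ne\xi^*$ has $|g_\omega(\xi)|+\tau\le1-\tau$. By (16), at most $2K^3$ of them have $|g_\omega(\xi)|\ge1/K$. These contribute at most $2K^3e^{-\tau b/2}$, and the others contribute at most $q(2/K)^{b/2}$. ∎

The second ingredient controls sampling without replacement.

**Claim A.2.** *Draw $a_1,\dots,a_L$ without replacement from $N\ge2L$ items, and let $\theta=L/(N-L)$. If the functions $\phi_l$ have modulus at most 1 and population means $\mu_l$, then*
$$\Big|\mathbb E\prod_l\phi_l(a_l)\Big|\le\prod_l\big(|\mu_l|+2\sqrt\theta\big).$$

*Proof.* Consider $r\le L$ functions $\psi_l$ bounded by 1, of which at least $j$ have mean zero. We show by induction on $r$ that $|\mathbb E\prod_l\psi_l(a_l)|\le\theta^{j/2}$. This is trivial for $j=0$. Otherwise, by exchangeability, assume $\psi_r$ has mean zero. Then
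$$\mathbb E[\psi_r(a_r)\mid a_1,\dots,a_{r-1}]=-\frac1{N-r+1}\sum_{l<r}\psi_r(a_l).$$
Each of the resulting $r-1$ terms is a product of $r-1$ functions bounded by 1, at least $j-2$ of which have mean zero. The total is at most $\theta\cdot\theta^{\max\{j-2,0\}/2}\le\theta^{j/2}$.

To finish, write $\phi_l=\mu_l+2\psi_l$ and expand the product. ∎

*Proof of Claim 4.2.* Let $N=|W|\in[tb/4,2tb]$ and $p_a=W(a)/N$. For $\xi\in\mathbb Z_q^s$ put $\Phi(\xi)=\mathbb E\,e_q(\sum_i\xi_ih(Y_i))$. By Fourier inversion,
$$q^{s-1}\Pr[\forall i:\ h(Y_i)=v_i]=\frac1q\sum_\xi\Phi(\xi)\,e_q\Big(-\sum_i\xi_iv_i\Big).$$
Because $\sum v_i=h(W)$, adding a constant to all entries of $\xi$ does not change the summand. The constant vectors therefore contribute exactly 1. We divide the other vectors into two classes.

*Some value occurs at least $s-k$ times.* Each such vector is a shift of one with between 1 and $k$ nonzero entries. For the latter, $\Phi(\xi)$ involves at most $kb$ draws from $W$. Claim A.2 applies with $\theta\le8k/t\le8/k\le\tau^2/4$, and gives
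$$|\Phi(\xi)|\le\prod_{i:\,\xi_i\ne0}(|g_1(\xi_i)|+\tau)^{b_i},$$
where $g_1$ is $g_\omega$ for $\omega\equiv1$. By Claim A.1 with $\xi^*=0$, this class contributes at most $(1+\rho)^s-1\le2s\rho$ in absolute value.

*Every value occurs fewer than $s-k$ times.* A random ordering of $W$ is distributed as $N$ independent samples from $p$, conditioned on their multiset being $W$. This event has probability at least $(N+1)^{-k}$ (Appendix B). Its indicator is the average of
$$\prod_{l\le N}\omega_{a_l}\cdot\prod_a\omega_a^{-W(a)}$$
over independent uniform phases $\omega_a$. Therefore
$$|\Phi(\xi)|\le(N+1)^k\,\mathbb E_\omega\prod_i|g_\omega(\xi_i)|^{b_i}.$$

For each $\omega$, more than $k$ entries of $\xi$ differ from the maximizer $\xi^*$ of $|g_\omega|$. Sum over $\xi$ inside the expectation, grouping by the set of those entries. By Claim A.1, this class contributes at most
$$(N+1)^k\sum_{j>k}\binom sj\rho^j\le2s\rho\,\big((N+1)s\rho\big)^k\le2s\rho,$$
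since $(N+1)s\rho\le6t^2b\rho\le1$.

The total error is at most $4s\rho\le8t\rho$. ∎

## Appendix B: Standard Inequalities

**Hoeffding's inequality.** The average of $k$ independent, mean-zero complex variables of modulus at most 1 exceeds $u$ in modulus with probability at most $4e^{-ku^2/4}$. This follows from the real case, applied to the real and imaginary parts.

**Probability of a type** [CT06, Theorem 11.1.4]. Let $W$ be a multiset of $N$ elements of $[k]$. Then $N$ independent samples from its empirical distribution form $W$ with probability at least $(N+1)^{-k}$.

**Bernstein's growth inequality.** Let $Q$ be a complex polynomial of degree at most $m$ with $|Q|\le1$ on $[-1,1]$. Then for every $\zeta\in\mathbb C$,
$$|Q(\zeta)|\le\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^m\le(2|\zeta|+1)^m.$$
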